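# Wasserstein Robust Hypothesis Testing Without a Relaxation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax testing between two Wasserstein balls centered at empirical distributions. Gao, Xie, Xie and Xu made this non-convex problem tractable through a convex surrogate, whose tightest version can double the risk. We show that convexity is not needed. For every Wasserstein order and every monotone loss, including the 0–1 loss, the problem has an exact finite reformulation. Minimum cuts solve it within a factor $1+\delta$, for any weighted sum of the two errors, in time almost quadratic in the sample size and independent of the dimension. The guarantee is essentially the best possible: exact solution is NP-hard, and the quadratic exponent is optimal under the Strong Exponential Time Hypothesis. We also obtain the factor $1+\delta$ for the maximum of the two errors in fixed dimension. Finally, we obtain it in every dimension for randomized tests on $N$ observations whose conditional laws lie in the balls.

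## 1 Introduction

A robust test must keep its error probabilities small over whole families of distributions. For Huber's contamination families [15], one least favorable pair determines the optimal test at every sample size. When the hypotheses are known only through training data, it is natural to use Wasserstein balls around the two empirical distributions instead. The optimal test then has to be computed.

Gao, Xie, Xie and Xu [9] introduced this formulation. They replace the error indicator by a convex function. Their main theorem turns the resulting surrogate problem, for balls of order one, into a finite convex program. With the hinge function this gives a test whose sum of errors is at most twice the optimum, and the factor two can be approached. Xie, Gao and Xie [20] later solved the problem exactly for randomized tests based on one observation. To our knowledge, two has remained the best polynomial-time guarantee for the deterministic tests of the original problem. For many observations, we know of no method that comes within a constant factor of the minimax risk.

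This paper obtains the factor $1+\delta$, for any $\delta>0$ and any Wasserstein order, in three settings.

- *Weighted sum of errors, any dimension.* We give a fully polynomial approximation scheme for deterministic tests. It applies to every monotone loss, so it also covers the surrogates of [9].
- *Maximum of the two errors, fixed dimension.* This is the criterion originally posed in [9]. The same algorithm handles Neyman–Pearson targets.
- *Many observations, any dimension.* We compute the whole minimax trade-off curve of randomized tests with horizon $N$, sequential or not. The accuracy is relative, so it remains meaningful when the errors are exponentially small.

Two obstacles arise: (i) tests and distributions range over infinite-dimensional sets, and (ii) the risk is non-convex, so it cannot be read off a least favorable pair. Section 3 removes the first by assigning one number to each training point (Theorem 1). The resulting constraints are monotone, and each links one point of the first sample to one point of the second. Section 4 uses this bipartite structure in place of convexity (Theorems 2–4) and proves lower bounds (Theorem 5). Section 5 compares the tests on an example. Proofs are in Appendix A.

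## 2 Problem Set-up and Related Work

Let $\Omega\subset\mathbb R^d$ be closed and convex, let $\|\cdot\|$ be a norm, and let $p\in[1,\infty)$. The training samples $x_1,\dots,x_{n_1}$ and $y_1,\dots,y_{n_2}$ lie in $\Omega$ and have empirical distributions $Q_1,Q_2$. Repeated points are allowed. Put $n=n_1+n_2$ and $d_{ij}=\|x_i-y_j\|$. Under hypothesis $H_k$, the law of the observation belongs to
$$\mathcal P_k=\{P\in\mathscr P(\Omega):\mathcal W_p(P,Q_k)\le\theta_k\},\qquad \theta_k>0,\quad k=1,2 .$$
Here $\mathcal W_p^p(P,Q)$ is the least value of $\mathbb E\|\omega-\omega'\|^p$ over couplings of $P$ and $Q$.

A *test* is a Borel map $T:\Omega\to\{1,2\}$, and its worst-case errors are $\epsilon_k(T)=\sup_{P\in\mathcal P_k}P\{T\ne k\}$. We consider both criteria discussed in [9]:
$$\inf_T\ \max\{\epsilon_1(T),\epsilon_2(T)\},\tag{1}$$
$$\inf_T\ w_1\epsilon_1(T)+w_2\epsilon_2(T),\qquad w_1,w_2>0.\tag{2}$$

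Running times count arithmetic operations, comparisons, roundings and real powers, with the $d_{ij}$ given. For $p=1$ and rational inputs, the algorithms for tests run in polynomial time in the bit model as well. The scale of the data enters only through the logarithm of
$$\mu=\min\Big\{1,\ \big(\min(\theta_1,\theta_2)/\max_{i,j}d_{ij}\big)^p\Big\}.$$

### 2.1 Related Work

The closest results are Theorem 3 of [9] and the linear program of [20], both for $p=1$. For several observations, [20] averages the one-observation test and thresholds the average. Wang, Gao and Xie [19] attack the non-convex criterion (1) for Sinkhorn balls and a random feature class of detectors. Their exact method is a mixed-integer program. Ho-Nguyen and Wright [12] relate the Wasserstein worst-case error of a linear classifier to a ramp loss, and the same expression appears in (5) below.

Bipartite conflict graphs and matchings are known to describe optimal classification with a hard margin [11], and against perturbations of a fixed radius [2, 17]. In our problem the adversary has an average budget, so each training point needs its own radius. We encode this choice by the level construction that Hochbaum and Naor [14] used for monotone two-variable constraints.

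Our model for many observations is the adaptive one of [4, 7]. Error exponents are found in [4], and [7] characterizes minimax sequential tests by dynamic programming. Our contribution there is a polynomial-time algorithm with a relative error guarantee on a continuous observation space.

We also borrow four tools:

- Wasserstein duality [8], with the short concavity proof of [21];
- the shifting technique [1, 13];
- approximation of convex Pareto curves by weighted sums [6];
- geometric weights in hardness proofs, as used for parametric cuts and low-rank concave minimization [5, 16].

## 3 Optimal Detector

All that matters about a decision is the pair of losses it incurs under the two hypotheses.

**Definition 1** (Loss region). A *loss region* is a nonempty closed set $\mathcal L\subset\mathbb R_+^2$ with $\mathcal L+\mathbb R_+^2=\mathcal L$. A *detector* is a Borel map $L=(L_1,L_2):\Omega\to\mathcal L$. Its risks are $\epsilon_k(L)=\sup_{P\in\mathcal P_k}\mathbb E_PL_k$.

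Table 1 gives the main cases. In each row, the losses of a decision rule form a detector. Conversely, the last column turns any detector into a rule whose losses are pointwise no larger. The third row covers every finite-valued generating function $\ell$ of [9], that is, a nonnegative, nondecreasing convex function with $\ell(0)=1$ and $\ell(-\infty)=0$. For example, the exponential gives $\{ab\ge1\}$ and the hinge gives $\{a+b\ge2\}$.

Table 1: Loss regions and the rules they represent.

| Decision rule | $(a,b)\in\mathcal L$ when | Rule obtained from $L$ |
|---|---|---|
| deterministic test | $\max(a,b)\ge1$ | accept $H_1$ iff $L_1<1$ |
| randomized test | $a+b\ge1$ | accept $H_2$ with probability $\min(1,L_1)$ |
| score $\phi$ with surrogate $\ell$ | $a\ge\ell(-t)$, $b\ge\ell(t)$ for some $t$ | $\phi=\min\{t:\ell(-t)\le L_1\}$ |

Call $(\lambda,u,v)\in\mathbb R_+^2\times\mathbb R_+^{n_1}\times\mathbb R_+^{n_2}$ *feasible* if, for all $i,j$,
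$$\big(u_i+\lambda_1z^p,\ v_j+\lambda_2(d_{ij}-z)^p\big)\in\mathcal L\qquad\text{for all }z\in[0,d_{ij}].\tag{3}$$
Define
$$F_1=\lambda_1\theta_1^p+\frac1{n_1}\sum_iu_i,\qquad F_2=\lambda_2\theta_2^p+\frac1{n_2}\sum_jv_j .$$

**Theorem 1** (Exact reformulation). *Let $\mathcal L$ be any loss region.*

*(a) For every detector $L$ with finite risks, some feasible point has $F_k\le\epsilon_k(L)$ for $k=1,2$. This holds even for non-measurable $L$, if the risks are taken over finitely supported laws only.*

*(b) For every feasible point,*
$$L(\omega)=\Big(\min_i\,[u_i+\lambda_1\|\omega-x_i\|^p],\ \min_j\,[v_j+\lambda_2\|\omega-y_j\|^p]\Big)\tag{4}$$
*is a detector with $\epsilon_k(L)\le F_k$ for $k=1,2$.*

Thus any nondecreasing criterion of the two risks can be minimized over $n+2$ variables.

**Remark 1.** If $p=1$ and $\mathcal L$ is convex, then (3) follows from its two cases $z=0$ and $z=d_{ij}$. The minimax value is then unchanged when $\Omega$ is replaced by the training points, which is the reduction in Theorem 3 of [9]. In general, the interior points of the segments are needed.

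**Optimal deterministic test.** Call radii $r_i,s_j\ge0$ *compatible* if $r_i+s_j\le d_{ij}$ whenever $r_is_j>0$. For scales $t_1,t_2>0$, put
$$G_1=\frac{\theta_1^p}{t_1^p}+\frac1{n_1}\sum_i\Big(1-\frac{r_i^p}{t_1^p}\Big)_+,\qquad G_2=\frac{\theta_2^p}{t_2^p}+\frac1{n_2}\sum_j\Big(1-\frac{s_j^p}{t_2^p}\Big)_+.\tag{5}$$

**Proposition 1.** *For compatible radii, the test that accepts $H_1$ exactly on $\bigcup_i\{\omega:\|\omega-x_i\|<r_i\}$ has $\epsilon_k\le G_k$. Conversely, a feasible point for deterministic tests with $\lambda_1,\lambda_2>0$ yields compatible radii $r_i\le t_1$ and $s_j\le t_2$, where $t_k=\lambda_k^{-1/p}$, such that $G_k\le F_k$.*

Raising $\lambda$ preserves feasibility. Hence the infima (1) and (2) can be computed from (5).

## 4 Tractable Reformulation

For weights $w_1,w_2>0$, let
$$V=\min\{w_1F_1+w_2F_2:(\lambda,u,v)\text{ feasible}\}.\tag{6}$$
The minimum exists because the feasible set is closed and nonempty and the objective is coercive. By Theorem 1, $V$ is the least weighted risk of any detector.

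A *pair check* decides (3) for one pair $(i,j)$ and given values of the variables. For deterministic tests and $\lambda_1,\lambda_2>0$, it takes $O(1)$ operations, since (3) then says
$$u_i\ge1,\quad\text{or}\quad v_j\ge1,\quad\text{or}\quad\Big(\frac{1-u_i}{\lambda_1}\Big)^{1/p}+\Big(\frac{1-v_j}{\lambda_2}\Big)^{1/p}\le d_{ij}.\tag{7}$$

Our main result is the following.

**Theorem 2** (Approximation scheme for every loss). *Let $\mathcal L$ be any loss region, convex or not. Let $\delta\in(0,1)$, and suppose bounds $0<B_-\le V\le B_+$ are known. A deterministic algorithm finds a feasible point, and hence a detector (4), of weighted risk at most $(1+\delta)V$. It uses*
$$(n_1n_2/\delta^4)^{1+o(1)}\log(2B_+/B_-)$$
*operations and pair checks.*

*In particular, problem (2) is solved within a factor $1+\delta$, over all measurable tests, in $(n_1n_2/\delta^4)^{1+o(1)}\log(2/\mu)$ operations, for every $p$, norm and dimension.*

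**Intuition on the algorithm.** Consider deterministic tests, and fix the two multipliers. Draw a nested family of balls around each training point. A test pays for each ball that it does not classify entirely correctly. Two intersecting balls from opposite samples cannot both be correct, and this is the only restriction. The balls paid for therefore form a vertex cover of a bipartite graph, and a cheapest cover is a minimum cut. Only $O(\delta^{-2})$ pairs of multipliers need to be tried.

**The maximum of the two errors.** Weighted sums see only the convex hull of the attainable error pairs, so Theorem 2 gives only the factor $2+\delta$ for (1). In fixed dimension we can reach the non-convex part as well.

**Theorem 3** (Both errors at once). *Fix $d$, the norm, $p$ and $\delta\in(0,1)$. Given targets $\alpha_1,\alpha_2>0$, an algorithm with $O(n^2)$ operations either returns a test with $\epsilon_k\le(1+\delta)\alpha_k$ for both $k$, or correctly reports that no test has $\epsilon_k\le\alpha_k$ for both $k$. Consequently, (1) is solved within a factor $1+\delta$ in $O(n^2\log(2/\mu))$ operations.*

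The hidden constant grows very quickly with $d$ and $1/\delta$.

**Many observations.** A *test with horizon $N$* reads $\omega_1,\omega_2,\dots$, may randomize, and accepts a hypothesis after $\tau\le N$ observations. A joint law is *admissible for $H_k$* if it is given by Borel kernels under which each observation, conditionally on the earlier ones, has its law in $\mathcal P_k$. For a sampling cost $c\in[0,1]$, put
$$R_k(\pi)=\sup\big\{\Pr(\pi\text{ rejects }H_k)+c\,\mathbb E\tau:\ \text{the law is admissible for }H_k\big\}.$$
The case $c=0$ is testing with a fixed sample size.

**Theorem 4** (Horizon $N$). *For every $p$, norm and dimension, one can construct a finite list of tests with horizon $N$ in*
$$(n_1n_2)^{1+o(1)}\operatorname{poly}\big(N,1/\delta,\log(2/\mu)\big)$$
*operations, with the following property. For every test $\pi$ with horizon $N$, some mixture $\hat\pi$ of two listed tests satisfies*
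$$R_1(\hat\pi)\le(1+\delta)R_1(\pi),\qquad R_2(\hat\pi)\le(1+\delta)R_2(\pi).$$
*The list comes with upper bounds on its risks that certify these inequalities. In particular, $\max(R_1,R_2)$ and every weighted sum of $R_1,R_2$ can be minimized within a factor $1+\delta$.*

The proof applies Theorem 2 repeatedly, with the risks attainable in $m-1$ steps as the loss region for step $m$. The resulting risk bounds hold in particular for i.i.d. data. Optimality refers to the adaptive model.

**Complexity.** The next theorem limits how far Theorems 2 and 3 can be improved.

**Theorem 5** (Lower bounds). *Let $\Omega=\mathbb R^d$ be Euclidean, with $d$ part of the input. Let $p=1$, $n_1=n_2$, $\theta_1=\theta_2$ and $w_1=w_2=1$.*

*(a) Computing the value of (2) is NP-hard. Unless $\mathrm P=\mathrm{NP}$, it cannot be approximated within $1+\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

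*(b) Unless $\mathrm P=\mathrm{NP}$, the value of (1) cannot be approximated within $1+\delta$ in time polynomial in the input size and $1/\delta$.*

*(c) Assume the Strong Exponential Time Hypothesis (SETH). For every $a>0$ there is $\delta>0$ such that the value of (2) cannot be approximated within $1+\delta$ in time $O(n^{2-a})$. This holds even when the input is a list of points with $d=O(\log n)$ and $\log(1/\mu)=O(\log n)$.*

## 5 A Worked Example

Take $\Omega=[0,1]$, $p=1$, $Q_1=\delta_0$, $Q_2=\delta_1$ and $\theta_1,\theta_2<1/4$.

**One observation.** By Proposition 1, it suffices to consider threshold tests. A threshold $t$ has errors $\theta_1/t$ and $\theta_2/(1-t)$, capped at one. The least sum is $(\sqrt{\theta_1}+\sqrt{\theta_2})^2$, and the least maximum is $\theta_1+\theta_2$.

For the hinge surrogate, (3) reads $u+v+\min(\lambda_1,\lambda_2)\ge2$. With unit weights, the unique optimum is $u=v=0$, $\lambda_1=\lambda_2=2$, which forces $\phi(\omega)=1-2\omega$. The test of [9] therefore has errors $2\theta_1$ and $2\theta_2$. As $\theta_2/\theta_1\to0$, it loses a factor tending to two under both criteria.

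**Many observations.** The batch rule of [20] here accepts $H_2$ when the sample mean exceeds $1/2$. Under i.i.d. Bernoulli$(\theta_1)$ data, its error is at least $\theta_1^{\lfloor N/2\rfloor+1}$.

By comparison, accepting $H_2$ with probability $\prod_m\omega_m$ gives $R_1\le\theta_1^N$ and $R_2\le N\theta_2$ when $c=0$. If $\theta_2\le\theta_1^N/N$, Theorem 4 therefore returns a test with both errors at most $(1+\delta)\theta_1^N$.

## 6 Conclusion

Wasserstein minimax testing is tractable because its constraints are monotone and bipartite, whether or not the loss is convex. This gives tests within a factor $1+\delta$ of the true minimax risk, for one observation and for many. We have not improved the factor two for deterministic tests under criterion (1) in unbounded dimension, where Theorem 5(b) excludes a fully polynomial scheme. Nor have we determined the finite-sample minimax test when the adversary is restricted to i.i.d. laws.

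## A Proofs

*Proof of Theorem 1.* (a) Let $h(b)$ be the supremum of $\mathbb E_PL_1$ over finitely supported $P$ with $\mathcal W_p^p(P,Q_1)\le b$. The function $h$ is nonnegative and nondecreasing on $[0,\infty)$, and mixing couplings shows that it is concave. It is finite at the interior point $\theta_1^p$. Hence it is finite everywhere and has a supergradient $\lambda_1\ge0$ at $\theta_1^p$.

Moving each $x_i$ to an arbitrary point $\omega_i\in\Omega$ gives
$$\frac1{n_1}\sum_iL_1(\omega_i)\le h(\theta_1^p)+\lambda_1\Big(\frac1{n_1}\sum_i\|\omega_i-x_i\|^p-\theta_1^p\Big).$$
Set $u_i=\sup_\omega[L_1(\omega)-\lambda_1\|\omega-x_i\|^p]\ge0$. Taking suprema over the $\omega_i$ gives $F_1\le h(\theta_1^p)\le\epsilon_1(L)$. Define $\lambda_2$ and $v_j$ in the same way.

Let $\omega$ be the point of the segment $[x_i,y_j]$ at distance $z$ from $x_i$. The vector in (3) dominates $L(\omega)\in\mathcal L$, so it lies in $\mathcal L$. Measurability was not used.

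(b) Fix $\omega$, and let $i,j$ attain the minima in (4). Put $z=\min(\|\omega-x_i\|,d_{ij})$. Then $\|\omega-y_j\|\ge d_{ij}-z$, so $L(\omega)$ dominates the vector in (3) and lies in $\mathcal L$. For $P\in\mathcal P_1$, integrate $L_1(\omega)\le u_i+\lambda_1\|\omega-x_i\|^p$ against an optimal coupling of $P$ and $Q_1$. This gives $\mathbb E_PL_1\le F_1$. The second risk is treated likewise. □

*Proof of Proposition 1.* If the test accepts $H_2$ at $\omega$, then $\|\omega-x_i\|\ge r_i$ for all $i$. Hence
$$\mathbf 1\{T(\omega)=2\}\le(1-r_i^p/t_1^p)_++\|\omega-x_i\|^p/t_1^p\quad\text{for all }i,\ \omega.$$
Integrating as above gives $\epsilon_1\le G_1$. If the test accepts $H_1$ at $\omega$, compatibility gives $\|\omega-y_j\|\ge s_j$ for all $j$. So $\epsilon_2\le G_2$ in the same way.

For the converse, take $r_i=t_1(1-u_i)_+^{1/p}$ and $s_j=t_2(1-v_j)_+^{1/p}$. Constraint (3) says that no $z\in[0,d_{ij}]$ has both $z<r_i$ and $d_{ij}-z<s_j$. This is compatibility, and it is also (7). The summands of (5) equal $\min(u_i,1)$ and $\min(v_j,1)$, so $G_k\le F_k$. □

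The following bound fixes the range of the searches below.

**Lemma 1.** *Every test with horizon at most $N$ satisfies $\mu^{-N}R_1+R_2\ge1$ and $R_1+\mu^{-N}R_2\ge1$. In particular, $R_1+R_2\ge\mu^N$.*

*Proof.* The law $P=(1-\mu)Q_1+\mu Q_2$ lies in $\mathcal P_1$, and $P^{\otimes N}\ge\mu^NQ_2^{\otimes N}$. Hence
$$R_1\ge\mu^N\Pr\nolimits_{Q_2^{\otimes N}}(\text{accept }H_2)\ge\mu^N(1-R_2).$$
The other inequality is symmetric. □

*Proof of Theorem 2.* Rescaling the two axes of $\mathcal L$, we may assume $w_1=w_2=1$. Let $\eta=1/\lceil10/\delta\rceil$. We run the procedure below for $B=B_-,2B_-,4B_-,\dots$, up to the first value that is at least $B_+$, and keep the best feasible point found. It suffices to analyze a run with $V\le B<2V$.

*Step 1: rounding.* Define integers $z_0=0$ and $z_{m+1}=\lfloor(1+\eta)z_m\rfloor+1$. Let $M$ be the first index with $z_M\ge n/\eta$, so that $M=O(\eta^{-1}\log(n/\eta))$. Define *levels* $g_m=\eta Bz_m$. Rounding any $u\in[0,nB]$ up to a level gives at most $(1+\eta)u+\eta B$.

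At an optimum of (6), we have $\lambda_k\theta_k^p\le B$ and $u_i,v_j\le nB$. Round each $\lambda_k\theta_k^p$ up to an element of $\{\eta B,2\eta B,\dots,B\}$, and round each $u_i,v_j$ up to a level. Raising variables preserves (3). The new objective is at most
$$V+2\eta B+\eta V+2\eta B\le(1+\delta)V.$$
It remains to optimize $u,v$ exactly over the levels, for each of the $\eta^{-2}$ choices of $\lambda$.

*Step 2: a bipartite graph.* Fix $\lambda$. For $0\le m\le M$, create left vertices $(i,m)$ and right vertices $(j,m)$. For $m<M$, their weights are $(g_{m+1}-g_m)/n_1$ and $(g_{m+1}-g_m)/n_2$, respectively. For $m=M$, the weight is infinite. Join $(i,m)$ to $(j,m')$ when the values $u_i=g_m$, $v_j=g_{m'}$ violate (3).

Given feasible levels $u,v$, consider
$$C=\{(i,m):g_m<u_i\}\cup\{(j,m'):g_{m'}<v_j\}.$$
An edge missed by $C$ would have $g_m\ge u_i$ and $g_{m'}\ge v_j$. Then $(g_m,g_{m'})$ would satisfy (3), a contradiction. So $C$ is a vertex cover. Its weight telescopes to $\frac1{n_1}\sum_iu_i+\frac1{n_2}\sum_jv_j$.

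Conversely, let $C$ be a cover of finite weight. Let $u_i$ be the least level $g_m$ with $(i,m)\notin C$, and define $v_j$ likewise. Vertices outside a cover are non-adjacent, so (3) holds for all $i,j$. All vertices below the selected levels belong to $C$. Hence $\frac1{n_1}\sum_iu_i+\frac1{n_2}\sum_jv_j$ is at most the weight of $C$.

Optimizing over the levels is therefore exactly the problem of finding a minimum weight vertex cover. If no finite cover exists, we discard this $\lambda$.

*Step 3: running time.* Attach a source to the left vertices and a sink to the right vertices, with the vertex weights as capacities. Give the edges infinite capacity from left to right. Minimum cuts then correspond to minimum covers.

The network has $O(n_1n_2M^2)$ arcs. After division by $\eta B/(n_1n_2)$, its finite capacities are integers bounded by a polynomial in $n/\eta$. Infinity can be replaced by one plus their sum. By [3], a maximum flow in a network with $E$ arcs and polynomially bounded integer capacities can be computed deterministically in time $E^{1+o(1)}$. Multiplying by the numbers of choices of $\lambda$ and $B$ gives the stated bound.

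For problem (2), the constant tests and Lemma 1 with $N=1$, $c=0$ give $\mu\min(w_1,w_2)\le V\le\min(w_1,w_2)$. □

*Proof of Theorem 3.* Let $\eta<1/8$ be the reciprocal of an integer, chosen small in terms of $\delta$ and $p$. Suppose some test has $\epsilon_k\le\alpha_k$ for both $k$.

Apply Theorem 1(a), round $\lambda_k\theta_k^p$ up to a positive multiple of $\eta\alpha_k$, and apply Proposition 1. For one of $\eta^{-2}$ known pairs $(t_1,t_2)$, there are then compatible radii $r_i\le t_1$, $s_j\le t_2$ with $G_k\le(1+\eta)\alpha_k$. We try all these pairs. By symmetry, assume $t_1\ge t_2$.

*Step 1: one radius per cell and sample.* Let $h=\eta t_1$. Partition $\mathbb R^d$ into congruent cubic cells of diameter $h$, indexed by $\mathbb Z^d$. Give all first-sample points in a cell $C$ the radius $r'_C$, and all second-sample points the radius $s'_C$, where
$$r'_C=h\Big\lfloor\frac{(\max_{x_i\in C}r_i-3h)_+}{h}\Big\rfloor,\qquad s'_C=h\Big\lceil\frac{\max_{y_j\in C}s_j}{h}\Big\rceil .$$

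These radii are compatible. Indeed, suppose $r'_C,s'_D>0$, and let $i^*,j^*$ attain the two maxima. For $x_i\in C$ and $y_j\in D$,
$$r'_C+s'_D\le r_{i^*}+s_{j^*}-2h\le d_{i^*j^*}-2h\le d_{ij}.$$

No $s_j$ has decreased, so $G_2$ has not increased. Replace the scale $t_1$ by $t_1'=t_1-4h$. Since $r_i'\ge r_i-4h$,
$$1-\frac{r_i'}{t_1'}\le\frac{1-r_i/t_1}{1-4\eta}.$$
The function $y\mapsto1-(1-y)_+^p$ is concave and nondecreasing on $[0,\infty)$ and vanishes at zero. So each summand of $G_1$ grows by a factor of at most $(1-4\eta)^{-1}$, and $G_1$ grows by a factor of at most $(1-4\eta)^{-p}$.

From now on we allow only radii that are constant on each cell for each sample, are multiples of $h$, and satisfy $r\le t_1$, $s\le2t_1$. There is a constant $K$ such that points in cells whose indices differ by more than $K$ in some coordinate are more than $3t_1$ apart. Such points are always compatible.

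*Step 2: overlapping blocks.* Choose an integer $\Lambda\ge K$ with $(1+K/\Lambda)^d\le1+\eta$. For a shift $\sigma\in\{0,\dots,\Lambda-1\}^d$, the *blocks* are the sets of cells with indices in
$$\sigma+\Lambda z+\{0,\dots,\Lambda+K-1\}^d,\qquad z\in\mathbb Z^d.$$
Two cells whose indices differ by at most $K$ in every coordinate share a block. Each cell lies in at least one and at most $2^d$ blocks. Averaged over $\sigma$, it lies in at most $1+\eta$ blocks.

A compatible assignment of radii within a block has two costs, namely the contributions of its points to the two sums in (5). Restrict the radii of Step 1 to every block. Let $E_k\ge0$ be the excess of the total $k$-th block cost over the $k$-th sum in (5). The average of $E_1/G_1+E_2/G_2$ over shifts is at most $2\eta$. So some shift has $E_k\le2\eta G_k$ for both $k$. We try all shifts.

Conversely, choose any compatible assignment in each block, and give each point the least radius it receives. The result is compatible. Each sum in (5) is at most the corresponding total block cost.

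*Step 3: combining blocks.* There are $b\le2^dn$ nonempty blocks, and each has a bounded number of assignments. The compatible ones can be listed in $O(n^2)$ operations in total.

Round each first cost up to a multiple of $\eta\alpha_1/b$, which adds at most $\eta\alpha_1$ overall. Process the blocks in turn. For each rounded first total up to $2\alpha_1$, store the least second total and a choice attaining it. This takes $O(b^2)$ operations. It finds compatible radii with
$$G_k\le\big[(1+\eta)(1+2\eta)(1-4\eta)^{-p}+\eta\big]\alpha_k\le(1+\delta)\alpha_k,$$
and Proposition 1 gives the test. If no such radii are found, then no test met the targets.

By Lemma 1, the value of (1) lies in $[\mu/2,1]$. Trying $\alpha_1=\alpha_2$ on a geometric grid in this interval, with a smaller $\delta$, proves the last claim. □

*Proof of Theorem 4.* Let $\eta=\delta/(4N)$ and $\kappa_m=(1+\eta)^{2m}$, so that $\kappa_N\le1+\delta$. Write $R=(R_1,R_2)$. We construct finite sets $S_m\subset\mathbb R_+^2$, each containing $(0,1)$ and $(1,0)$, with two properties:

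(i) each $s\in S_m$ comes with a test of horizon $m$ satisfying $R\le s$;

(ii) every test $\pi$ of horizon $m$ satisfies $\kappa_mR(\pi)\in\operatorname{conv}(S_m)+\mathbb R_+^2$.

A point $(a,b)$ of $\operatorname{conv}(S_m)+\mathbb R_+^2$ dominates the point of its lower boundary with first coordinate $\min(a,1)$. That boundary point is a mixture of two elements of $S_m$, and the mixture depends measurably on $a$. So (i) and (ii) for $m=N$ prove the theorem.

Start with $S_0=\{(0,1),(1,0)\}$, the risks of the two immediate decisions.

*Step 1: construction.* Given $S_{m-1}$, use the loss region
$$\mathcal L=(c,c)+\operatorname{conv}(S_{m-1})+\mathbb R_+^2 .$$
Any feasible point for $\mathcal L$ defines a test, as follows. Read $\omega_1$ and evaluate the detector (4). Then continue with the mixture of two stored tests whose risk bounds are dominated by $L(\omega_1)-(c,c)$.

Conditionally on $\omega_1$, the law of the later observations is admissible. Hence this test has
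$$R_k\le\sup_{P\in\mathcal P_k}\mathbb E_PL_k\le F_k.$$

Apply Theorem 2 with accuracy $\eta$ and weights $(1,\rho)$, for every integer power $\rho$ of $1+\eta$ in $[\mu^N,(1+\eta)\mu^{-N}]$. Let $S_m$ consist of the resulting pairs $(F_1,F_2)$ together with $S_0$. Then (i) holds.

*Step 2: proof of (ii).* Suppose first that $\pi$ always reads $\omega_1$. Let $\pi_\omega$ be its continuation after $\omega_1=\omega$. Follow a finitely supported $P\in\mathcal P_k$ by a nearly worst admissible law for $\pi_\omega$ at each atom $\omega$. The combined law is admissible, so
$$R_k(\pi)\ge\mathbb E_P[c+R_k(\pi_\omega)].$$

By (ii) for $m-1$, the map $\omega\mapsto\kappa_{m-1}\big((c,c)+R(\pi_\omega)\big)$ takes values in $\mathcal L$. The non-measurable form of Theorem 1(a) gives a feasible point with $F_k\le\kappa_{m-1}R_k(\pi)$. Therefore, for each grid value $\rho$,
$$\min_{s\in S_m}(s_1+\rho s_2)\le(1+\eta)\kappa_{m-1}\big(R_1(\pi)+\rho R_2(\pi)\big).\tag{8}$$

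This inequality also holds for the two immediate decisions. The risk pair of any test is a convex combination of theirs and that of a test which always reads $\omega_1$. So (8) holds for all $\pi$.

For other $\rho\in[\mu^N,\mu^{-N}]$, rounding $\rho$ up to the grid costs one more factor $1+\eta$. For $\rho$ outside this interval, Lemma 1 shows that an immediate decision minimizes $R_1+\rho R_2$. Thus
$$\min_{s\in S_m}w\cdot s\le\kappa_m\,w\cdot R(\pi)\qquad\text{for all }w\in\mathbb R_+^2.$$
The separating hyperplane theorem gives (ii).

*Step 3: running time.* We have $|S_m|=O(N\eta^{-1}\log(2/\mu))$. In each call to Theorem 2, Step 1 and Lemma 1 give $V\ge\mu^N\min(1,\rho)$. A constant detector gives $V\le2(1+\rho)$. Hence $\log(2B_+/B_-)=O(N\log(2/\mu))$.

The region $\mathcal L$ is an intersection of $O(|S_{m-1}|)$ half-planes with nonnegative normals. For each half-plane, a pair check needs only $\min_{0\le z\le D}[Az^p+A'(D-z)^p]$ for some $A,A'\ge0$. This minimum is zero if $AA'=0$. Otherwise it equals $D\min(A,A')$ for $p=1$, and
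$$D^p\big(A^{-1/(p-1)}+A'^{-1/(p-1)}\big)^{1-p}$$
for $p>1$. The stated running time follows. □

*Proof of Theorem 5.* Parts (a) and (b) share a construction. They reduce from Maximum Cut and Minimum Bisection on unweighted graphs, both of which are NP-hard [10].

*Step 1: the instances.* Samples are placed at finitely many *locations*, which are partitioned into *clusters*. There are three kinds of clusters.

- In a *spin cluster*, each location carries the same number, one or two, of points from each sample. This number is its *multiplicity*.
- A *probe* is a single location carrying one or two points, all from one sample. Again this number is its multiplicity.
- There are two *anchors*, one for each sample. Each is a single location carrying $99\%$ of that sample and nothing else.

Both samples will have equally many points outside the anchors. Write $\nu=n_1=n_2\ge100$, and let $m_0$ be the number of points of each sample in spin clusters. Set $\theta_1=\theta_2=\theta=1/10$.

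Some disjoint pairs of non-anchor locations, lying in different clusters, are *links*. Link $e$ has a *gap* $\gamma_e>0$, and $\sum_e\gamma_e\le1/10$. Distinct locations are at distance $1$ within a cluster, $2-\gamma_e$ along link $e$, and $2$ otherwise.

These distances are Euclidean. Send location $l$ of cluster $C$ to $\sqrt{3/2}\,e_C+f_l/\sqrt2$. Here the $e_C$ and $f_l$ are unit vectors, mutually orthogonal except that $\langle f_l,f_{l'}\rangle=4\gamma_e-\gamma_e^2$ when $e=\{l,l'\}$ is a link.

The coordinates may be rounded to polynomially many bits. Indeed, suppose all distances change by a factor of at most $1+\beta$ in either direction. Rescaling $t_k,r_i,s_j$ in (5) shows that the values of (1) and (2) change by at most that factor.

*Step 2: the form of good tests.* A *configuration* consists of the following data.

- Scales $t_1=1+h$ and $t_2=1-h$, with $|h|\le1/4$.
- A label in $\{1,2\}$ for each cluster, where probes and anchors have the label of their sample.
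- For each link whose ends have different labels, a division of its gap into two nonnegative *shortfalls*, one at each end. All other shortfalls are zero.

Let $m_k$ count the mislabeled points of sample $k$, so that $m_1+m_2=m_0$. Let $U_k$ be the sum of the shortfalls over its correctly labeled points. Put
$$\Gamma_k=\frac{\theta+U_k/\nu}{t_k}+\frac{m_k}\nu.\tag{9}$$

*Claim. Every configuration yields a test with $\epsilon_k\le\Gamma_k$ for both $k$. Conversely, every test with*
$$\epsilon_1+\epsilon_2<2\theta+(m_0+\tfrac12)/\nu\tag{10}$$
*has $\epsilon_k\ge\Gamma_k$, for both $k$, for some configuration.*

For the first statement, give a correctly labeled point of sample $k$ the radius $t_k$ minus its shortfall, and give mislabeled points radius zero. These radii are compatible, and Proposition 1 applies.

For the converse, label each location by the decision of the test there. Define its *radius* as its distance to the opposite decision region. Considering the segment between two oppositely labeled locations shows that their radii sum to at most their distance.

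By (10), both errors are below $0.99$. So the anchors are correctly labeled and have positive radii. Choose $t_1+t_2=2$ with $t_k$ at least the radius of anchor $k$. Define the shortfall of a non-anchor location with label $k$ as $(t_k-\text{radius})_+$.

Under $H_k$, consider the following adversary. It first moves each correctly labeled non-anchor point of radius below $t_k$ into the opposite region, at a cost arbitrarily close to its radius. This uses at most $2/100<\theta$ of the budget. It spends the rest on anchor mass, at a cost per unit of mass that is at most $t_k$ in the limit. The anchor is not exhausted, since $\epsilon_k<0.99$. This shows that $\epsilon_k$ is at least the expression (9), computed with the present labels and shortfalls.

We always have $m_1+m_2\ge m_0$ and $\theta/t_1+\theta/t_2=2\theta/(1-h^2)\ge2\theta$. A mislabeled probe would add at least $1/\nu$ to the sum of errors. A cluster with both labels would contain two shortfalls of total at least $1$, adding at least $1/(2\nu)$. Both contradict (10).

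Inequality (10) also gives $2\theta h^2<1/(2\nu)$, so $|h|<1/4$. Finally, the shortfalls at the ends of an oppositely labeled link sum to at least its gap. Lowering the shortfalls produces a configuration, which proves the claim.

Any configuration with $h=0$ has $\Gamma_1+\Gamma_2\le2\theta+(m_0+\frac15)/\nu$. Hence the value of (2) is the minimum of $\Gamma_1+\Gamma_2$ over configurations.

*Step 3: part (a).* Take a graph with vertex set $\{1,\dots,q\}$ and edge set $E$. Put
$$c_k=4^{-k},\qquad\zeta=\frac{16^{-q}}{10q^2},\qquad J_{jk}=c_jc_k+\zeta\,\mathbf 1\{jk\in E\}\quad(j\ne k),$$
and let $\xi>0$ be small. For each vertex $k$, create two spin clusters. Denote their labels by $\sigma_k,\sigma_k'\in\{\pm1\}$, where $+1$ means label $1$. Using fresh locations each time, add these links.

- Two locations of multiplicity one in cluster $\sigma_k$ are linked to probes of multiplicity two, one from each sample. Both gaps are $\xi c_k$.
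- Two locations of multiplicity two in cluster $\sigma'_k$ are linked to probes of multiplicity one, one from each sample. Both gaps are $\xi c_k$.
- For each ordered pair $j\ne k$, locations of multiplicity one in clusters $\sigma_j$ and $\sigma_k'$ are linked, with gap $\xi^2J_{jk}/(\nu\theta)$.

Here $\nu=O(q^2)$ depends only on $q$.

In each spin cluster, exactly one probe link has oppositely labeled ends. Since $3/5\le t_1/t_2\le5/3$, it is optimal to put its whole gap at the end of multiplicity one. Write
$$C=\sum_kc_k,\qquad X=\sum_kc_k\sigma_k,\qquad X'=\sum_kc_k\sigma'_k,\qquad Z=\frac{X-X'}2.$$
The probe links contribute $\xi(C+Z)$ to $U_1$ and $\xi(C-Z)$ to $U_2$. The remaining links contribute a total of
$$Y=\frac{\xi^2}{2\nu\theta}\sum_{j\ne k}J_{jk}(1-\sigma_j\sigma'_k)$$
to $U_1+U_2$.

With $A_k=\theta+U_k/\nu$, we have
$$\min_{t_1+t_2=2}\Big(\frac{A_1}{t_1}+\frac{A_2}{t_2}\Big)=A_1+A_2-\frac{(A_1-A_2)^2}{2(\sqrt{A_1}+\sqrt{A_2})^2},$$
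and the minimum is attained at $h=O(\xi)$. For fixed labels, and however $Y$ is divided, the least value of $\Gamma_1+\Gamma_2$ is therefore
$$\Gamma_0+\frac{\xi^2}{2\nu^2\theta}\,\Psi(\sigma,\sigma')+O(\xi^3),\qquad\Psi=-\sum_{j\ne k}J_{jk}\sigma_j\sigma_k'-Z^2.\tag{11}$$
The implied constant is absolute, and
$$\Gamma_0=2\theta+\frac{m_0+2\xi C}{\nu}+\frac{\xi^2}{2\nu^2\theta}\sum_{j\ne k}J_{jk}$$
does not depend on the labels.

Let $I=\{k:\sigma_k=\sigma'_k\}$. Since $XX'+Z^2=(X+X')^2/4$,
$$\Psi=-\sum_kc_k^2+\Big[2\sum_{k\in I}c_k^2-\Big(\sum_{k\in I}c_k\sigma_k\Big)^2\Big]-\zeta\sum_{\{j,k\}\in E}(\sigma_j\sigma'_k+\sigma_k\sigma'_j).$$
The bracket vanishes when $I$ is empty. Otherwise, with $\bar c=\max_{k\in I}c_k$, it is at least
$$2\bar c^{\,2}-(4\bar c/3)^2\ge\tfrac29\,16^{-q}.$$
The last term of $\Psi$ varies by at most $4\zeta|E|\le\frac15\,16^{-q}$. Hence every minimizer of $\Psi$ has $\sigma'=-\sigma$, and
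$$\min\Psi=-\sum_kc_k^2+2\zeta\big(|E|-2\operatorname{maxcut}\big).$$

Take $\xi=2^{-Kq}$ for a large absolute constant $K$. The error in (11) is then less than $\xi^2\zeta/(2\nu^2\theta)$. So the value of (2), known to relative accuracy $2^{-K'q}$ for a large absolute constant $K'$, determines the maximum cut. This proves (a).

*Step 4: part (b).* Take a graph with an even number $q$ of vertices and edge set $E$. For each vertex, create a spin cluster of $q$ locations of multiplicity one. Then $m_0=q^2$ and $\nu=100q^2$. Represent each edge by a link with gap $\gamma=1/(\nu q^2)$. There are no probes.

Suppose the labels form a bisection that cuts $b$ edges. Then $m_1=m_2$ and $U_1+U_2=\gamma b$, so
$$\max(\Gamma_1,\Gamma_2)\ge\frac{t_1\Gamma_1+t_2\Gamma_2}2=\theta+\frac{m_0+\gamma b}{2\nu}.\tag{12}$$
Equality holds when $h=0$ and the gaps are split evenly. Since $\gamma b\le1/\nu$, any test that does at least this well satisfies (10).

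Now suppose an unbalanced configuration had $\max(\Gamma_1,\Gamma_2)\le\theta+(m_0+1/\nu)/(2\nu)$. By symmetry, assume $m_1\ge m_0/2+1$. The bound on $\Gamma_1$ gives $\theta/(1+h)\le\theta-1/(2\nu)$, so $h\ge5/\nu$. The bound on $(\Gamma_1+\Gamma_2)/2$ gives $\theta h^2\le1/(2\nu^2)$, so $h^2\le5/\nu^2$. These two conclusions are contradictory.

The value of (1) is therefore the right side of (12), with $b$ equal to the minimum bisection. Consecutive values differ by an inverse polynomial in $q$, which proves (b).

*Step 5: part (c).* Rubinstein [18, Theorem 4.1] proves the following under SETH. For every $a>0$ there is $\delta>0$ such that the least Euclidean distance $D$ between two sets of $\nu$ points in $\{0,1\}^{O(\log\nu)}$ cannot be approximated within $1+\delta$ in time $O(\nu^{2-a})$. Sorting detects the case $D=0$, so assume $D\ge1$.

Use the two sets as samples, with $\theta_1=\theta_2=\theta=1/(8\nu)$. Taking all radii and both scales equal to $D/2$ in (5) gives a sum of errors at most $4\theta/D<1/\nu$.

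Conversely, take a test whose sum of errors is below $1/\nu$. The two points of a closest pair are then correctly labeled, and their radii $r,s$ are positive with $r+s\le D$. Moving mass from these two points gives $\epsilon_1\ge\theta/r$ and $\epsilon_2\ge\theta/s$. So the sum is at least $4\theta/D$.

The value of (2) is thus exactly $4\theta/D$, and approximating it approximates $D$. □
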